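\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand\bR{\mathbb{R}}
\newcommand\cK{\mathcal{K}}
\newcommand\cL{\mathcal{L}}
\newcommand\cW{\mathcal{W}}
\newcommand\cY{\mathcal{Y}}
\newcommand\frX{\mathfrak{X}}
\newcommand\frg{\mathfrak{g}}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[Degenerate games and H\"ormander's condition]
{On the Lipschitz continuity of value functions for degenerate
stochastic differential games and H\"ormander's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider degenerate stochastic differential games with Lipschitz
data in which the players control the intensities of motion along
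fixed smooth vector fields. We prove that the value function is
Lipschitz continuous as soon as the discount dominates the divergence
of trajectories transversal to the Lie algebra of these fields.
Under H\"ormander's condition of any step no discount is needed, and
every continuous viscosity solution of the Isaacs equation has a
H\"older continuous Euclidean gradient. No convexity is assumed.

We also show that, without this structure of the controls,
H\"ormander's condition gives no interior estimate at all, even for
Bellman equations.
\end{abstract}

\maketitle

\section{Introduction}

The simplest way to estimate the Lipschitz constant of a value
function is to use the same controls at two nearby starting points.
The two trajectories may diverge exponentially fast, so on an
unbounded time interval this works only if the discount is large in
comparison with the Lipschitz constants of the coefficients.

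Fleming and Souganidis \cite{FS89} and \'Swi{\c e}ch \cite{Sw96}
identified value functions of possibly degenerate games in the whole
space with viscosity solutions of the Isaacs equations. Kovats
\cite{Ko09} treats smooth domains and proves the Lipschitz continuity
for a large discount.

Krylov in \cite{Kr12} proves a general dynamic programming principle
for uniformly nondegenerate games. The aim he announces there is to
obtain the Lipschitz continuity for {\em degenerate\/} games
{\em without\/} a large discount. In \cite{Kr14} he gives an estimate
independent of the constant of nondegeneracy, under a pointwise
inequality on the coefficients which allows for changes of time, of
measure, and of the Wiener process. Zhou \cite{Zh13} obtains interior
estimates for a class of degenerate games with coefficients
independent of $x$.

In the linear theory the main source of smoothness for degenerate
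equations is H\"ormander's theorem \cite{Ho67}, which involves
brackets of vector fields of all orders. These do not appear in the
above articles. For the kinetic operator, estimates of Aleksandrov and
Krylov--Safonov type were obtained recently in \cite{HZ26},
\cite{LMM26}, and \cite{L26}. Estimates of this type give H\"older
continuity with a small exponent, whereas one Euclidean derivative
along a bracket of weight $s$ counts as $s$ intrinsic derivatives. We
know of no earlier gradient estimate for the Isaacs equations under the
general H\"ormander condition.

Here we show that, if the players act through fixed vector fields, then
all brackets of these fields can be used. By Theorem \ref{whole} the
discount only has to dominate the divergence of trajectories
{\em modulo the Lie algebra\/}, on whose rank nothing is assumed. If
the rank is full, then by Theorem \ref{local} solutions are of class
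$C^{1,\theta}$ in the Euclidean sense, just as for uniformly
nondegenerate games.

One might expect that it is enough for the diffusion matrices to
dominate that of a H\"ormander sum of squares. Theorem \ref{example}
shows that this is false. There a controller with an arbitrarily small
drift keeps the process extremely close to a thin set, but cannot get
close to this set from outside.

The proofs of the positive results use one inequality for a pair of
supersolutions on a free nilpotent group. We transfer solutions to the
group by an approximate version of the lifting of Rothschild and Stein
\cite{RS76}, which needs no rank condition. The inequality then shows
that
$$
t\to\sup_{x,y}\big[u(y)-u(x)-|y-x|^{2}/(2t)\big]
$$
is almost convex under H\"ormander's condition, and this forces $u$ to
be Lipschitz. In general it shows that Lipschitz solutions are
$C^{1,\theta}$ along every bracket. The passage from difference
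quotients to derivatives follows the pattern of \cite{CC95}.

The inequality itself is an auxiliary result of Krylov--Safonov type
\cite{KS80}. We prove it since we have no reference covering these
groups. The idea of freezing the coefficients in an equation for a
positive measure comes from \cite{Al86} and \cite{DR16}, and that of
summing squared oscillations over scales from \cite{FKP91}. Smoothing
by kernels adapted to the operator is used in \cite{HZ26}.

The results are stated in Sections \ref{s2} and \ref{s3}. Sections
\ref{s4} and \ref{s5} contain the auxiliary results on groups, and
Section \ref{s6} connects them with the Isaacs equation. We prove
Theorems \ref{local} and \ref{whole} in Section \ref{s7}. Section
\ref{s8}, which can be read independently, contains the proof of
Theorem \ref{example}.

\section{Main results for domains}\label{s2}

Let $m\ge1$ and let $X_{0},X_{1},...,X_{m}$ be vector fields on
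$\bR^{d}$ bounded along with each of their derivatives. Some of them
may be zero. Give weight two to $X_{0}$ and weight one to the others,
and add the weights when taking brackets. For an integer $s\ge2$ denote
by $\frX_{s}$ the finite set of these fields and their iterated
brackets of weight at most $s$.

Fix a $\delta\in(0,1)$. Let $\cK$ be the convex compact set of
collections $a=(a_{ij},a_{0})$, $i,j=1,...,m$, such that
$$
|a|\le\delta^{-1},\qquad a_{0}\ge\delta,\qquad
a_{ij}\lambda_{i}\lambda_{j}\ge\delta|\lambda|^{2}
\quad\forall\lambda\in\bR^{m}.
$$
Repeated indices of vector fields are summed from $1$ to $m$. We write
$\|u\|_{0,1}$ for the sum of $\sup|u|$ and the Euclidean Lipschitz
constant of $u$, and $N$ for constants which may change from line to
line.

\begin{assumption}\label{A1}
We are given compact metric spaces $A$, $B$ and continuous functions
$a^{\alpha\beta}(x)\in\cK$, $b^{\alpha\beta}(x)\in\bR^{m}$,
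$c^{\alpha\beta}(x)\ge0$, $f^{\alpha\beta}(x)$ on
$A\times B\times\bR^{d}$ such that $|b^{\alpha\beta}|\le\delta^{-1}$,
$$
\|(a,b,c)^{\alpha\beta}\|_{0,1}\le K_{1},\qquad
F:=\sup_{\alpha,\beta}\|f^{\alpha\beta}\|_{0,1}<\infty.
$$
\end{assumption}

Set
\begin{equation}\label{L}
L^{\alpha\beta}u=a^{\alpha\beta}_{ij}X_{i}X_{j}u
+a_{0}^{\alpha\beta}X_{0}u+b_{i}^{\alpha\beta}X_{i}u-c^{\alpha\beta}u
\end{equation}
and consider the Isaacs equation
\begin{equation}\label{I}
H[u]:=\sup_{\alpha\in A}\inf_{\beta\in B}
[L^{\alpha\beta}u+f^{\alpha\beta}]=0.
\end{equation}

To describe the corresponding game, introduce the bounded Lipschitz
coefficients
$$
\sigma=(X_{1},...,X_{m})(a_{ij}+a_{ji})^{1/2},\qquad
\hat b=a_{ij}(DX_{j})X_{i}+a_{0}X_{0}+b_{i}X_{i},
$$
where the square root is that of a matrix. Given a Wiener process
$w_{t}$ and progressively measurable controls $\alpha_{t},\beta_{t}$,
let $x_{t}=x^{x}_{t}$ and $\phi_{t}=\phi^{x}_{t}$ be defined by
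$$
dx_{t}=\sigma^{\alpha_{t}\beta_{t}}(x_{t})\,dw_{t}
+\hat b^{\alpha_{t}\beta_{t}}(x_{t})\,dt,\quad x_{0}=x,\qquad
\phi_{t}=\int_{0}^{t}c^{\alpha_{r}\beta_{r}}(x_{r})\,dr.
$$
If $\tau$ is the first exit time of $x_{t}$ from a domain $D$ and $g$
is a terminal payoff, the value function is
$$
v(x)=\inf_{\bm\beta}\sup_{\alpha_{\cdot}}E\Big[\int_{0}^{\tau}
f^{\alpha_{t}\beta_{t}}(x_{t})e^{-\phi_{t}}\,dt
+g(x_{\tau})e^{-\phi_{\tau}}\Big],
$$
where $\beta_{\cdot}=\bm\beta(\alpha_{\cdot})$ and $\bm\beta$ runs
through nonanticipating strategies. In the settings of \cite{FS89},
\cite{Sw96}, and \cite{Ko09} it is a continuous viscosity solution of
\eqref{I}. This is the only property of $v$ we need, so we state the
results for viscosity solutions (see \cite{CIL92}).

\begin{theorem}\label{local}
Let Assumption \ref{A1} hold and let $\frX_{s}$ span $\bR^{d}$ at
every point of $D$. There is a $\theta\in(0,1)$, depending only on
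$m,s,\delta$, such that any continuous viscosity solution $u$ of
\eqref{I} in $D$ belongs to $C^{1,\theta}_{loc}(D)$. For any ball $O$
with $\bar O\subset D$
$$
\|u\|_{C^{1,\theta}(O)}\le N(\sup_{D}|u|+F),
$$
where $N$ depends only on $O,D,s,\delta,K_{1}$, and the vector fields.
\end{theorem}

\begin{remark}
Brackets with $X_{0}$ are allowed, so parabolic and kinetic Isaacs
equations are included. The matrix $(a_{ij})$ need not be symmetric,
so the players may also control a drift along $[X_{i},X_{j}]$. One
cannot expect more than $C^{1,\theta}$ even for uniformly elliptic
equations, see \cite{NV13}.
\end{remark}

The next theorem shows that the form \eqref{L} of the operators cannot
be replaced with a lower bound on their diffusion matrices.

\begin{theorem}\label{example}
There exist $d$, $N$, polynomial vector fields $X_{1},...,X_{7}$ whose
brackets span $\bR^{d}$ everywhere, and constant vector fields
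$Z_{1},...,Z_{6}$ with the following property. Let $D=\{|x_{1}|<1\}$.
For every small $r>0$ there are a cube $A$ and functions
$g,\kappa,b^{\alpha}$ on $\bar D$, with $g,\kappa^{2},b^{\alpha}$
smooth and $b^{\alpha}$ affine in $\alpha\in A$, such that
$$
0\le g\le1,\qquad |\kappa|+|b^{\alpha}|\le r,\qquad
\|\kappa\|_{0,1}+\|b^{\alpha}\|_{0,1}\le N,
$$
and the value function $v_{r}(x)=\sup_{\alpha_{\cdot}}Eg(x^{x}_{\tau})$
corresponding to the operators
\begin{equation}\label{Lex}
L^{\alpha}=\sum_{i=1}^{7}X_{i}^{2}+\kappa^{2}\sum_{i=1}^{6}Z_{i}^{2}
+b^{\alpha}\cdot D
\end{equation}
satisfies
\begin{equation}\label{fail}
v_{r}(0)-v_{r}(x'_{r})\to1,\qquad
\frac{v_{r}(0)-v_{r}(x''_{r})}{|x''_{r}|\,\|g\|_{0,1}}\to\infty
\end{equation}
as $r\downarrow0$, for some points $x'_{r},x''_{r}\to0$.
\end{theorem}

\begin{remark}
By the first relation there is no interior modulus of continuity in
terms of $\sup|v|$. By the second one the Lipschitz norms of all the
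data do not control the interior Lipschitz constant. Theorem
\ref{example} is about estimates: we do not construct a single value
function which fails to be Lipschitz. Nor do we know the smallest step
for which such examples exist.
\end{remark}

\section{Main results for the whole space}\label{s3}

Now let $D=\bR^{d}$ and $c^{\alpha\beta}\ge\delta$. Then \eqref{I} has
a unique bounded uniformly continuous viscosity solution $v$, and the
comparison principle holds in this class (see \cite{Is89}).

We impose no condition on the rank of $\frX_{s}$, which may vary from
point to point. Introduce
$$
|\xi|_{x,s}=\min_{(\lambda_{V})}\Big(\Big|\xi-\sum_{V\in\frX_{s}}
\lambda_{V}V(x)\Big|+\frac1s\sum_{V\in\frX_{s}}|\lambda_{V}|\Big).
$$
As $s\to\infty$, this quantity decreases to the distance from $\xi$ to
the span of all the fields and their brackets at $x$.

\begin{assumption}\label{A2}
For some $T\in(0,\infty)$ and $s\ge2$
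$$
q:=\limsup_{\xi\to0}\ \sup_{x,\alpha_{\cdot},\beta_{\cdot}}\
\frac1{|\xi|}\,E\,e^{-\phi^{x}_{T}}
\big|x_{T}^{x+\xi}-x^{x}_{T}\big|_{x^{x}_{T},s}<1,
$$
where both trajectories are driven by the same controls.
\end{assumption}

\begin{theorem}\label{whole}
Under Assumptions \ref{A1} and \ref{A2} we have $\|v\|_{0,1}\le NF$
with $N$ independent of $f$. Furthermore, for each iterated bracket
$V$ there is a $\theta>0$ such that the restrictions of $v$ to the
integral curves of $V$ are uniformly bounded in $C^{1,\theta}(\bR)$.
\end{theorem}

\begin{remark}
Since $|\xi|_{x,s}\le|\xi|$, Assumption \ref{A2} holds if the discount
is large. If some $\frX_{s_{0}}$ spans $\bR^{d}$ uniformly, then
$|\xi|_{x,s}\le N|\xi|/s$ for $s\ge s_{0}$, and it holds for any
discount.

For an intermediate case let $x=(x',x'')$. Suppose that
$X_{1},...,X_{m}$ are tangent to the $x'$-space and that finitely many
of their brackets span it uniformly. Let $a_{0}\equiv1$ and let the
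$x''$-component of $X_{0}$ be a function $h(x'')$. Then it suffices
that $\inf c$ exceed the one-sided Lipschitz constant of $h$, however
large the other Lipschitz constants are.
\end{remark}

\begin{remark}
A restriction in the transversal directions is unavoidable. In the
last example take $x''\in\bR$, $h=\lambda\sin x''$, $f=|\sin x''|$, and
a constant $c$. Then $v=0$ for $x''=0$, and by Fatou's lemma the lower
limit of $v/|x''|$ there is at least
$\int_{0}^{\infty}e^{(\lambda-c)t}\,dt$. Thus $v$ is Lipschitz if and
only if $c>\lambda$.
\end{remark}

\section{An auxiliary result on nilpotent groups}\label{s4}

Fix an integer $n\ge4$. Take the free Lie algebra with generators
$Y_{0},...,Y_{m}$, weighted as above, and let $\frg$ be its quotient by
the elements of weight greater than $n$. The Campbell--Hausdorff
formula turns $\frg$ into a group $G$ with unit $0$. We also regard
elements of $\frg$ as left-invariant vector fields. Lebesgue measure
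is invariant under translations and inversion. Let $S_{r}$ be the
automorphism which multiplies elements of weight $k$ by $r^{k}$. Its
Jacobian is $r^{Q}$ with $Q>2$.

By \cite{HS90} there is a continuous function $|g|$, smooth and
positive for $g\ne0$, such that
$$
|S_{r}g|=r|g|,\qquad|g^{-1}|=|g|,\qquad|gh|\le|g|+|h|.
$$
If $|g|\le1$, the Euclidean length of $g$ is at most $N|g|$. Set
$B_{r}(h)=\{g:|h^{-1}g|<r\}$, $B_{r}=B_{r}(0)$, and
$$
Y\phi=(Y_{1}\phi,...,Y_{m}\phi),\quad
\cY\phi=(Y_{i}Y_{j}\phi,Y_{0}\phi),\quad
a\cdot\cY\phi=a_{ij}Y_{i}Y_{j}\phi+a_{0}Y_{0}\phi.
$$
By $Y^{I}$ we mean a product of generators of total weight $|I|$. Let
$\langle g\rangle$ be a smooth convex function of $|g|$ equal to $1$
for $|g|\le1/2$ and to $|g|$ for $|g|\ge2$. Convolution is given by
$\psi*\chi(g)=\int\psi(h)\chi(h^{-1}g)\,dh$. In this section and the
next one the constants depend only on $m,n,\delta$ unless otherwise
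indicated.

\begin{lemma}\label{solve}
Let $\bar a\in\cK$, $\int\psi=0$, and
$|Y^{I}\psi|\le N_{I}\langle g\rangle^{-Q-1/2-|I|}$ for all $I$. Then
there is a smooth $\phi$, depending measurably on $(\bar a,\psi)$, such
that
$$
\bar a\cdot\cY\phi=\psi,\qquad
|Y^{I}\phi|\le N'_{I}\langle g\rangle^{3/2-Q-|I|}.
$$
The constants $N'_{I}$ are determined by the $N_{I}$ and $m,n,\delta$.
\end{lemma}

Proof. The operator $Y_{i}Y_{i}+Y_{0}$ is homogeneous of degree $2<Q$,
and it is hypoelliptic along with its adjoint by \cite{Ho67}. By
Theorem 2.1 of \cite{Fo75} it has a fundamental solution which is
smooth outside $0$ and homogeneous of degree $2-Q$. We have
$\bar a\cdot\cY=Y'_{i}Y'_{i}+Y'_{0}$, where $Y'$ is $Y$ multiplied by
the square root of the symmetric part of $(\bar a_{ij})$ and
$Y_{0}'=\bar a_{0}Y_{0}+\bar a_{ij}[Y_{i},Y_{j}]/2$. Since $\frg$ is
free, $Y_{i}\to Y'_{i}$ extends to an automorphism, which commutes with
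$S_{r}$ and is continuous in $\bar a$. Hence $\bar a\cdot\cY$ also has
such a fundamental solution $\mathcal E$, with bounds uniform on $\cK$.
Set $\phi=\psi*\mathcal E$.

Fix $g$ and let $\rho=\langle g\rangle$. Take
$\chi(h)=\zeta(S_{1/\rho}(g^{-1}h))$, where
$\zeta\in C_{0}^{\infty}(B_{1/2})$ equals one on $B_{1/4}$. After
translating by $g$ and dilating by $\rho$, the function $\chi\psi$ has
a fixed support and all its derivatives are $O(\rho^{-Q-1/2})$. As
$\mathcal E$ is locally summable, $\chi\psi$ contributes
$O(\rho^{3/2-Q-|I|})$ to $Y^{I}\phi(g)$. The rest of $Y^{I}\phi(g)$ is
$$
\int\psi(h)[K(h)-K(0)]\,dh,\qquad
K(h)=(1-\chi(h))(Y^{I}\mathcal E)(h^{-1}g).
$$
By homogeneity
$|K(h)-K(0)|\le N\rho^{2-Q-|I|}\min(1,|h|/\rho)$. It remains to note
that $\int|\psi|\min(1,|h|/\rho)\,dh\le N\rho^{-1/2}$. \qed

\begin{theorem}\label{entropy}
Let $\Gamma\subset\bar B_{2}$ be compact, let $(y,a)$ be a random
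element of $\Gamma\times\cK$, and let $\nu$ be a finite measure on
$\bar B_{2}$ such that
\begin{equation}\label{adj}
|E\,a\cdot\cY\phi(y)|\le\int(|\phi|+|Y\phi|)\,d\nu
\qquad\forall\phi\in C^{\infty}(G).
\end{equation}
Then the Lebesgue measure of $\Gamma$ satisfies
$|\Gamma|\ge\exp(-N(1+\nu(G)))$.
\end{theorem}

Proof. For functions $\zeta,k,\psi,\phi,\Phi$ on $G$ a subscript $l$
will mean rescaling: $\psi_{l}(g)=2^{lQ}\psi(S_{2^{l}}g)$. Take two
probability densities, $\zeta\in C_{0}^{\infty}(B_{1})$ and
$k=\text{const}\,\langle g\rangle^{-Q-1/2}$. Fix an integer $J$. No
constant below depends on $J$.

{\em Step 1. Entropy}. For $0\le l\le J$ set
$$
p_{l}(x)=E\,\zeta_{l}*...*\zeta_{J}(x^{-1}y),\quad
\mu_{l}(x)=Ek_{l}(x^{-1}y),\quad
\mathcal H_{l}=\int p_{l}\ln p_{l}\,dx.
$$
The $p_{l}$ are probability densities supported in $B_{4}$, and
$p_{l}(x)=\int\zeta_{l}(z)p_{l+1}(xz)\,dz$. Clearly
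$\mathcal H_{0}\le N$. By Jensen's inequality
$\mathcal H_{J}\ge-\ln|\Gamma\bar B_{2^{-J}}|$, and the last quantity
tends to $-\ln|\Gamma|$. So it suffices to show that
\begin{equation}\label{goal}
\mathcal H_{J}-\mathcal H_{0}\le N(1+\nu(G)).
\end{equation}

For a random variable $\eta\ge0$ and a number $\mu>0$ we have
$$
E\eta\ln(\eta/E\eta)\le E[\eta\ln(\eta/\mu)-\eta+\mu]
\le E(\eta-\mu)^{2}/\mu.
$$
Therefore, with $\Delta_{l}(x,z)=p_{l+1}(xz)-\mu_{l}(x)$,
\begin{equation}\label{incr}
\mathcal H_{l+1}-\mathcal H_{l}\le\sup_{|z|\le2^{-l}}\int_{B_{5}}
\frac{\Delta_{l}^{2}(x,z)}{\mu_{l}(x)}\,dx.
\end{equation}
Fix $l<J$ and $z$. Then $\Delta_{l}=E\psi_{l}(x^{-1}y)$, where
$\psi+k$ is a probability density supported in $B_{2}$ with each
derivative bounded independently of $l,z,J$. Thus $\psi$ satisfies the
assumptions of Lemma \ref{solve}, and $|\Delta_{l}|\le N\mu_{l}$.

{\em Step 2. Freezing the coefficients}. Let $u_{0},...,u_{J}$ have
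densities $k_{0},...,k_{J}$ and be independent of each other and of
$(y,a)$. Set
$$
x_{J+1}=y,\qquad x_{j}=x_{j+1}u_{j}^{-1},\qquad
a^{(j)}=E(a\mid x_{0},...,x_{j}).
$$
This is a martingale with values in $\cK$. Since $u_{0},...,u_{j-1}$
are independent of $(a,x_{j})$, we may write
$a^{(j)}=a^{(j)}(x_{j})$.

For $x\in B_{5}$ take $\phi$ from Lemma \ref{solve} with
$\bar a=a^{(l)}(x)$, and set $\Phi=\cY\phi$. Then
$\Delta_{l}=\Delta'+\Delta''$, where
$$
\Delta'=E(\bar a-a)\cdot\Phi_{l}(x^{-1}y),\qquad
\Delta''=E\,a\cdot\Phi_{l}(x^{-1}y).
$$
Apply \eqref{adj} to $4^{-l}\phi_{l}(x^{-1}\,\cdot)$ to get
$|\Delta''|\le N2^{-l/2}\int|x^{-1}g|^{1/2-Q}\,\nu(dg)$. Hence
\begin{equation}\label{second}
\int_{B_{5}}|\Delta''|\,dx\le N2^{-l/2}\nu(G).
\end{equation}

{\em Step 3. Estimating $\Delta'$}. Let $\omega(u)=|u|\wedge1$. For
$j\ge1$ we have
\begin{equation}\label{kernel}
k*k_{j}\le(1+N2^{-j/2})k,\qquad k*(\omega k_{j})\le N2^{-j/2}k.
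\end{equation}
Indeed, consider $\int k(gu^{-1})k_{j}(u)\,du$. If
$|u|\le\langle g\rangle/2$, then $k(gu^{-1})\le(1+N\omega(u))k(g)$, and
$\int\omega k_{j}\le N2^{-j/2}$. For the other $u$ we have
$k_{j}(u)\le N2^{-j/2}k(g)$. This gives both inequalities.

Write $\hat u_{j}=S_{2^{l}}u_{j}$ and
$U=\hat u_{l+1}\cdots\hat u_{J}$. The laws of $U$ are tight, so there
is an $M$ such that $\chi(h)=(1-|h|/M)_{+}$ satisfies
$E\chi(U)\ge1/2$. With $\Phi$ taken for $x=x_{l}$, introduce
$$
\Psi(h)=\frac{\Phi(\hat u_{l}h)\chi(h)}{k(\hat u_{l})E\chi(U)}.
$$
By Lemma \ref{solve}, $|\Psi|\le N$ and
$|\Psi(hu)-\Psi(h)|\le N\omega(u)$.

Let $\rho$ be the density of $x_{l}$. Given $y,a,u_{l+1},...,u_{J}$,
the density of $x_{l}$ at $x$ is $k_{l}(x^{-1}x_{l+1})$, and this
cancels $k$ in the denominator. As $U$ is independent of $(y,a)$, we
obtain
$$
\Delta'(x)=\rho(x)E[(a^{(l)}-a)\cdot\Psi(U)\mid x_{l}=x].
$$
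Set $\Psi^{(l)}=0$ and
$\Psi^{(j)}=\Psi(\hat u_{l+1}\cdots\hat u_{j-1})$ for $j>l$. Since
$\Psi^{(j)}$ is a function of $x_{0},...,x_{j}$ and
$\Psi(U)=\Psi^{(J+1)}$, the martingale property gives
\begin{equation}\label{mart}
\Delta'(x)=\rho(x)\sum_{j=l}^{J}
E[(a^{(j)}-a^{(j+1)})\cdot(\Psi(U)-\Psi^{(j)})\mid x_{l}=x].
\end{equation}

By repeated use of \eqref{kernel}, $k*k_{1}*...*k_{J-l}\le Nk$. If one
factor $k_{i}$ here is multiplied by $\omega$, the bound becomes
$N2^{-i/2}k$. Furthermore,
$|\Psi(U)-\Psi^{(j)}|^{2}\le N\sum_{i\ge j}\omega(\hat u_{i})$ for
$j>l$. Hence for all $j\ge l$
$$
\rho(x)E[|\Psi(U)-\Psi^{(j)}|^{2}\mid x_{l}=x]
\le N2^{-(j-l)/2}\mu_{l}(x).
$$
Now \eqref{mart} and the Cauchy inequality yield
\begin{equation}\label{first}
\int_{B_{5}}\frac{|\Delta'|^{2}}{\mu_{l}}\,dx\le
N\sum_{j=l}^{J}2^{-(j-l)/4}E|a^{(j+1)}-a^{(j)}|^{2}.
\end{equation}

Finally, $|\Delta_{l}|\le N\mu_{l}$ implies that
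$\Delta_{l}^{2}/\mu_{l}\le4|\Delta'|^{2}/\mu_{l}+N|\Delta''|$. We
substitute \eqref{second} and \eqref{first} into \eqref{incr} and sum
over $l$. Since $\sum_{j}E|a^{(j+1)}-a^{(j)}|^{2}\le\delta^{-2}$, we
get \eqref{goal}. \qed

\section{An inequality for pairs of supersolutions}\label{s5}

Introduce
$$
P[\phi]=\min\{a\cdot\cY\phi+b\cdot Y\phi:a\in\cK,\ |b|\le\delta^{-1}\}.
$$
Inequalities $P[w]\le\eta$ are understood in the viscosity sense. If
$P[w]\le\eta$ and $r\le1$, then $w(hS_{r}\,\cdot)$ satisfies the same
inequality with $r^{2}\eta$. Let $\cW(\Omega)$ be the set of continuous
$w\ge0$ with $P[w]\le0$ in $\Omega$.

\begin{theorem}\label{pair}
There are $R,N>1$ such that, if $r\in(0,1]$, $\eta\ge0$, and continuous
functions $w_{1},w_{2}\ge0$ satisfy $P[w_{i}]\le\eta$ in $B_{Rr}$, then
$$
\inf_{B_{Rr}}(w_{1}+w_{2})\le
N\big(\inf_{B_{r}}w_{1}+\inf_{B_{r}}w_{2}+\eta r^{2}\big).
$$
\end{theorem}

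The proof rests on two lemmas.

\begin{lemma}\label{dense}
There is an $\varepsilon_{0}>0$ such that, if $w\in\cW(B_{3})$ and
$|\{w\le1\}\cap B_{2}|\le\varepsilon_{0}|B_{2}|$, then $w\ge1/2$ in
$B_{1}$.
\end{lemma}

Proof. Take $\zeta\in C_{0}^{\infty}(B_{2})$ with $0\le\zeta\le1$ and
$\zeta=1$ on $B_{1}$, and let $P[\zeta]\ge-M$, $M>0$. We may assume
that $\Gamma=\{w\le1\}\cap\bar B_{2}$ is not empty. We claim that, if
$\varepsilon_{0}$ is small, there is a smooth $\phi$ with $|\phi|<1/4$
on $\bar B_{2}$ and $P[\phi]>M$ on $\Gamma$.

Suppose not, and set
$\Gamma'=\Gamma\times\cK\times\{|b|\le\delta^{-1}\}$. Then the subspace
of pairs $(a\cdot\cY\phi+b\cdot Y\phi,\phi)$ in
$C(\Gamma')\times C(\bar B_{2})$ misses the open convex set
$\{(\psi,\phi):\psi>M,|\phi|<1/4\}$. By the Hahn--Banach theorem a
nonzero pair of signed measures $(\pi,\nu)$ annihilates the subspace
and is nonnegative on this set. It follows that $\pi\ge0$ and
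$|\nu|(\bar B_{2})\le4M\pi(\Gamma')$. Normalize $\pi$ to be the law of
a triple $(y,a,b)$. Then \eqref{adj} holds with a measure of mass at
most $4M+\delta^{-1}$. For small $\varepsilon_{0}$ this contradicts
Theorem \ref{entropy}, and the claim follows.

If $w<1/2$ somewhere in $B_{1}$, then the minimum of $w-\zeta-\phi$
over $\bar B_{2}$ is less than $-1/4$. It is therefore attained at an
interior point belonging to $\Gamma$. There $P[\zeta+\phi]>0$, which is
impossible. \qed

\begin{lemma}\label{spread}
There exist $R>1$ and $g^{*}$, with $B_{10}(g^{*})\subset B_{R}$, and
numbers $p(\rho)>0$, $\rho\in(0,1]$, with the following property. If
$w\in\cW(B_{R})$, $h\in B_{3}(g^{*})$, and $w\ge1$ in $B_{\rho}(h)$,
then $w\ge p(\rho)$ in $B_{1}$.
\end{lemma}

Proof. Call a path admissible if it consists of finitely many integral
curves of $Y_{0},\pm Y_{1},...,\pm Y_{m}$. These fields generate
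$\frg$. So, by \cite{Kn74}, the ends of admissible paths which start at
$0$ and stay in $B_{1}$ fill a neighborhood of some point $g_{1}$. Set
$g^{*}=S_{\lambda}g_{1}$. For large $\lambda$ the point
$S_{1/\lambda}(g^{-1}h)$ is in this neighborhood whenever
$g\in\bar B_{1}$ and $h\in\bar B_{3}(g^{*})$. Thus an admissible path
leads from $g$ to $h$ inside $B_{R}$, where $R=\lambda+10$.

Suppose that for some $\rho$ there is no $p(\rho)$, and take a sequence
$w_{k}$ of counterexamples. The lower relaxed limit $w$ of
$w_{k}\wedge1$ is a lower semicontinuous supersolution (see Section 6
of \cite{CIL92}). Its zero set $Z$ is closed in $B_{R}$, contains a
point of $\bar B_{1}$, and misses a point of $\bar B_{3}(g^{*})$. We
get a contradiction by showing, as in \cite{Bo69}, that admissible
paths cannot leave $Z$.

The indicator of $B_{R}\setminus Z$ is the increasing limit of
$(kw)\wedge1$ and hence is a supersolution. Therefore $P[\psi](g)\le0$
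whenever $\psi$ is smooth and its restriction to $Z$ has a local
maximum at $g\in Z$. The Bony--Brezis theorem (see \cite{Re72}) says
that $Z$ is invariant under the forward flow of a smooth field $V$ if
$V\psi(g)\le0$ for all such $\psi$ and $g$.

Replacing $\psi$ with $e^{k\psi}$ and letting $k\to\infty$, we find
that $Y\psi(g)=0$. So $Z$ is invariant under $\pm Y_{1},...,\pm Y_{m}$.
Near $g$ choose coordinates $(g',g'')$, vanishing at $g$, in which the
left cosets of the subgroup generated by these fields are given by
$g''=\text{const}$. By Chow's theorem, near $g$ membership in $Z$ does
not depend on $g'$. Hence $\tilde\psi=\psi(0,g'')$ also has a local
maximum on $Z$ at $g$, and has the same gradient at $g$ as $\psi$.
Since $Y\tilde\psi\equiv0$, the inequality $P[\tilde\psi](g)\le0$ means
that $Y_{0}\psi(g)\le0$. Thus $Z$ is invariant under $Y_{0}$ as well.
\qed

\medskip
{\bf Proof of Theorem \ref{pair}}. By scaling we may take $r=1$. The
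coordinate $t(g)$ of $g$ along $Y_{0}$ satisfies $Y_{0}t=1$ and $Yt=0$.
By adding $\eta\delta^{-1}(\sup_{B_{R}}t-t)$ to $w_{i}$ we reduce the
matter to $\eta=0$. It now suffices to find a $p>0$ such that for
$w\in\cW(B_{R})$
\begin{equation}\label{half}
|\{w>1\}\cap B_{1}(g^{*})|\ge|B_{1}|/2
\quad\Longrightarrow\quad\inf_{B_{1}}w\ge p.
\end{equation}
Indeed, then for $\lambda_{i}>p^{-1}\inf_{B_{1}}w_{i}$ each of the sets
$\{w_{i}\le\lambda_{i}\}$ fills more than half of $B_{1}(g^{*})$, and
so they intersect.

Call a ball $\lambda$-full if $w>\lambda$ on at least the fraction
$1-\varepsilon_{0}$ of it. Define the successor of $B_{\rho}(h)$ as
$B_{2\rho}(h')$, where $h'=h(S_{2\rho}g^{*})^{-1}$. Let
$B_{\rho}(h)$ be $\lambda$-full and $B_{4R\rho}(h)\subset B_{R}$. By
Lemma \ref{dense}, $w\ge\lambda/2$ in $B_{\rho/2}(h)$. By Lemma
\ref{spread}, $w>\epsilon\lambda$ on the successor, where
$\epsilon=p(1/4)/3<1$.

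Let $I$ be an integer to be chosen, and set $\rho_{0}=1/(8RI)$ and
$$
\Gamma_{i}=\{w>\epsilon^{i}\}\cap B_{1+i/I}(g^{*}),\qquad 0\le i\le I.
$$
For $i<I$ and $g\in\Gamma_{i}$, a small ball centered at $g$ is
$\epsilon^{i}$-full. Starting with it, pass to successors as long as
the current ball is $\epsilon^{i}$-full and has radius $\rho<\rho_{0}$.
By summing a geometric series we see that the successor of such a ball
lies in $B_{8R\rho}(g)\subset B_{1/I}(g)$.

If for some $i$ and $g$ we arrive at an $\epsilon^{i}$-full ball of
radius at least $\rho_{0}$, then the two lemmas give \eqref{half} with
$p=\epsilon^{I}p(\rho_{0}/2)/2$. Otherwise the last ball is never full.
Then every $g\in\Gamma_{i}$ has a $\rho<\rho_{0}$ such that
$$
|(\Gamma_{i+1}\setminus\Gamma_{i})\cap B_{8R\rho}(g)|
\ge\varepsilon_{0}|B_{2\rho}|.
$$
By Vitali's lemma $|\Gamma_{i+1}|\ge(1+1/N)|\Gamma_{i}|$ with $N$
independent of $I$. Since $|\Gamma_{0}|\ge|B_{1}|/2$ and
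$|\Gamma_{I}|\le|B_{2}|$, this is impossible for large $I$. \qed

\section{Transferring solutions to the group}\label{s6}

In this section only Assumption \ref{A1} is used. Fix $s\ge2$ and take
$n=2s+2$. From now on $N$ may also depend on $K_{1}$ and the vector
fields.

Identify $\frg$ with the sum of the components of weight at most $n$ in
the free Lie algebra. Let $\iota$ be the homomorphism of the free Lie
algebra taking $Y_{i}$ to $X_{i}$. Writing $e^{tV}$ for the flow of
$V$, define
$$
\Pi(g)=\Pi_{x}(g)=e^{\iota(g)}x,\qquad g\in G.
$$

\begin{lemma}\label{lift}
For $|g|\le1$, $k=0,...,m$, and $i,j=1,...,m$, uniformly in $x$,
$$
|Y_{k}\Pi-X_{k}(\Pi)|+|Y_{i}Y_{j}\Pi-((DX_{j})X_{i})(\Pi)|
\le N|g|^{2s}.
$$
\end{lemma}

Proof. For vector fields $V,W$ the derivative of
$e^{V+\varepsilon W}x$ at $\varepsilon=0$ is the value at $e^{V}x$ of
$\int_{0}^{1}(e^{tV})_{*}W\,dt$. By Taylor's formula in $t$, for
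bounded $h\in\frg$
$$
D\Pi(g)h=\iota\Big(\sum_{l<n}\frac{(-\ad g)^{l}}{(l+1)!}h\Big)(\Pi(g))
+O(|g|^{n}),
$$
with brackets taken in the free Lie algebra. Take for $h$ the value of
the field $Y_{k}$ at $g$. The same formula on $G$ is exact and shows
that the sum equals $Y_{k}$ up to terms of weight greater than $n$. By
homogeneity the coefficients of these terms are $O(|g|^{n-1})$. Thus
$Y_{k}\Pi-X_{k}(\Pi)=O(|g|^{n-1})$.

This difference has uniformly bounded derivatives, and its Taylor
series at $0$ has no monomials of weight less than $n-1$. Applying
$Y_{i}$ to it therefore gives $O(|g|^{n-2})$, which implies the second
estimate. \qed

\medskip
Let $u$ be a continuous viscosity solution of \eqref{I} in a
neighborhood of a closed Euclidean ball $\bar O$. Suppose that
$|u|\le1$ in $\bar O$ and $F\le1$. Set
$$
u^{t}(z)=\max_{y\in\bar O}\Big[u(y)-\frac{|y-z|^{2}}{2t}\Big],\qquad
u_{t}(z)=\min_{y\in\bar O}\Big[u(y)+\frac{|y-z|^{2}}{2t}\Big].
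$$

\begin{lemma}\label{diff}
Let $t,t'>0$, $\xi,\xi'\in\bR^{d}$, $r\le1$, and
$$
W(g)=u^{t}(\Pi(g)+\xi)-u_{t'}(\Pi(g)+\xi').
$$
Suppose that for each $g\in B_{r}$ the two extrema are attained at
points $y,y'\in O$ such that
$$
|y-\Pi(g)|+|y'-\Pi(g)|+|\xi|+|\xi'|+r^{2s}\le\Delta,\qquad
|u(y)-u(y')|\le\omega.
$$
Then $P[-W]\le N(\Delta^{2}/t+\Delta^{2}/t'+\Delta+\omega)$ in $B_{r}$.
\end{lemma}

Proof. Let $\varphi$ be smooth and let $W-\varphi$ have a local maximum
at $g$. Then $u(y)-u(y')-\Phi(y,y',g)$ has a local maximum at the
corresponding triple, where
$$
\Phi=\frac{|\zeta|^{2}}{2t}+\frac{|\zeta'|^{2}}{2t'}+\varphi(g),\quad
\zeta=y-\Pi(g)-\xi,\quad\zeta'=y'-\Pi(g)-\xi'.
$$
Let $\cL^{\alpha\beta}$ be the generator of three diffusions driven by
one Wiener process. Namely, with
$e=(a^{\alpha\beta}_{ij}+a^{\alpha\beta}_{ji})^{1/2}$, its diffusion
vectors are
$$
\big(e_{ik}(y)X_{i}(y),\ e_{ik}(y')X_{i}(y'),\
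e_{ik}(\Pi(g))Y_{i}(g)\big),\qquad k=1,...,m.
$$
Its drift is such that it acts as $L^{\alpha\beta}+c^{\alpha\beta}$ on
functions of $y$ or of $y'$, and as
$a^{\alpha\beta}(\Pi(g))\cdot\cY+b^{\alpha\beta}(\Pi(g))\cdot Y$ on
functions of $g$.

Apply the theorem on sums (Theorem 3.2 of \cite{CIL92}) to $u$, $-u$,
and the zero function of $g$. For each $\varepsilon>0$ we get
$(D_{y}\Phi,M)\in\bar J^{2,+}u(y)$ and
$(-D_{y'}\Phi,M')\in\bar J^{2,-}u(y')$ with
$$
\text{diag}(M,-M',0)\le D^{2}\Phi+\varepsilon(D^{2}\Phi)^{2}.
$$
Also $D_{g}\Phi=0$. Subtract the two viscosity inequalities, evaluate
the matrix inequality on the diffusion vectors, and let
$\varepsilon\downarrow0$. The result is
$$
0\le\sup_{\alpha,\beta}\cL^{\alpha\beta}\Phi+N(\Delta+\omega).
$$

By Lemma \ref{lift} and the Lipschitz continuity of the coefficients,
$\cL^{\alpha\beta}\zeta$ and the derivatives of $\zeta$ along the
diffusion vectors are bounded by $N\Delta$. Hence
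$\cL^{\alpha\beta}|\zeta|^{2}\le N\Delta^{2}$, and the same holds for
$\zeta'$. Since $\cL^{\alpha\beta}\varphi\le-P[-\varphi]$, the lemma
follows. \qed

\begin{lemma}\label{c1}
Suppose in addition that the Lipschitz constant of $u$ in $\bar O$ is
at most one, and let $x$ be the center of $O$. There is a
$\theta=\theta(m,s,\delta)\in(0,1)$ such that
$$
|u(\Pi_{x}(g)+\xi)-u(\Pi_{x}(g))-u(x+\xi)+u(x)|\le Nh^{1+\theta}
$$
whenever $|\xi|\le h$, $|g|\le h^{1/s}$, and $h\le h_{0}$. Here
$h_{0}>0$ depends only on $s$, $\delta$, the radius of $O$, and the
vector fields.
\end{lemma}

Proof. Set $\gamma=1/(2s)$, $t=h^{1+\gamma}$, $r_{1}=h^{\gamma}$, and
$$
U=u(\Pi+\xi)-u(\Pi),
$$
$$
W^{+}=u^{t}(\Pi+\xi)-u_{t}(\Pi),\qquad
W^{-}=u^{t}(\Pi)-u_{t}(\Pi+\xi).
$$
As $u$ is Lipschitz, the extrema are attained within distance $2t$ of
the arguments, and $\pm U\le W^{\pm}\le\pm U+t$ in $B_{r_{1}}$. Lemma
\ref{diff} with $\Delta,\omega\le Nh$ gives
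$P[-W^{\pm}]\le Nh^{1-\gamma}$ in $B_{r_{1}}$.

Let $o(r)$ be the oscillation of $U$ in $B_{r}$. For $Rr\le r_{1}$
apply Theorem \ref{pair} to
$$
w_{1}=\sup_{B_{Rr}}U+t-W^{+},\qquad w_{2}=-\inf_{B_{Rr}}U+t-W^{-}.
$$
Their sum is at least $o(Rr)$. The sum of their infima over $B_{r}$ is
at most $o(Rr)-o(r)+2t$. Hence, with the constant $N_{0}$ of Theorem
\ref{pair},
$$
o(r)\le(1-1/N_{0})o(Rr)+Nh^{1+\gamma}.
$$
Since $o(r_{1})\le2h$, iteration gives
$o(r)\le Nh(r/r_{1})^{\theta_{0}}+Nh^{1+\gamma}$, where
$\theta_{0}\in(0,1)$ depends only on $N_{0}$ and $R$. Now take
$r=h^{1/s}$ and $\theta=\gamma\theta_{0}$. \qed

\section{Proof of Theorems \ref{local} and \ref{whole}}\label{s7}

{\bf Proof of Theorem \ref{local}}. It suffices to obtain the estimate
near the center $x_{0}$ of a ball $O$ of radius $2\rho\le2$ with
$\bar O\subset D$. After dividing $u$ and $f$ by a constant we may
assume that $|u|\le1$ in $\bar O$ and $F\le1$.

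The restriction of $\Pi_{x}$ to the elements of weight at most $s$ is a
submersion at $0$. Hence for $x\in\bar O$ and small $h$
\begin{equation}\label{onto}
\{z:|z-x|\le h\}\subset\Pi_{x}(B_{Nh^{1/s}}).
\end{equation}
Once the Lipschitz constant of $u$ near $x_{0}$ is estimated,
\eqref{onto} and Lemma \ref{c1} give
$|u(x+2\xi)-2u(x+\xi)+u(x)|\le N|\xi|^{1+\theta}$ in a smaller
neighborhood. This is the required $C^{1,\theta}$ estimate. So we only
need the Lipschitz estimate.

Set $\zeta(x)=(\rho-|x-x_{0}|)_{+}^{8s}$ and
$$
M(t)=\max_{x,y\in\bar O}\zeta(x)
\Big[u(y)-u(x)-\frac{|y-x|^{2}}{2t}\Big].
$$
This function is nondecreasing, $0\le M\le2$, and $M(0+)=0$ by the
continuity of $u$. Fix an irrational $\gamma\in(0,1/(4s))$. We claim
that for small $t$ and $t/3\le t'\le t$
\begin{equation}\label{convex}
2M(t+t')\le M(2t)+M(2t')+Nt^{\gamma}(M(2t)+t).
\end{equation}

We may assume that $M(t+t')>0$. Let this maximum be attained at
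$(\bar x,\bar y)$, so that $|\bar y-\bar x|^{2}\le8t$. Take
$\Pi=\Pi_{\bar x}$. By \eqref{onto} the segment $[\bar x,\bar y]$ lies
in $\Pi(B_{r})$, where $r=Nt^{1/(2s)}$.

If $\rho-|\bar x-x_{0}|\le\sqrt r$, then $M(t+t')\le Nt^{2}$ and
\eqref{convex} holds. Suppose the contrary. The set $\Pi(B_{Rr})$ and
its $2\sqrt t$-neighborhood lie in a ball $O'$ of radius $Nr$ about
$\bar x$, on which $\zeta(\bar x)\le(1+N_{1}\sqrt r)\zeta$. Put
$$
\bar M(\tau)=(1+N_{1}\sqrt r)M(\tau)/\zeta(\bar x).
$$
Then
\begin{equation}\label{modulus}
u(y)-u(x)\le\bar M(\tau)+|y-x|^{2}/(2\tau)
\qquad\forall x\in O',\ y\in\bar O,\ \tau>0.
\end{equation}
Observe that
\begin{equation}\label{segment}
\frac{|y-z|^{2}}{t_{1}}+\frac{|x-z|^{2}}{t_{2}}
\ge\frac{|y-x|^{2}}{t_{1}+t_{2}},
\end{equation}
with equality at a point $z\in[x,y]$. It follows that
$u^{t_{1}}-u_{t_{2}}\le\bar M(t_{1}+t_{2})$ on $\Pi(B_{Rr})$ for
$t_{1},t_{2}\le t$. Therefore the functions
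$$
w_{1}=\bar M(t+t')-(u^{t}-u_{t'})(\Pi),\qquad
w_{2}=\bar M(t+t')-(u^{t'}-u_{t})(\Pi)
$$
are nonnegative in $B_{Rr}$. By regrouping the four terms we also get
$$
w_{1}+w_{2}\ge2\bar M(t+t')-\bar M(2t)-\bar M(2t').
$$
The case of equality in \eqref{segment} for $\bar x,\bar y$ shows that
$\inf_{B_{r}}w_{i}\le N\sqrt r\,\bar M(2t)$.

Next, let $z\in\Pi(B_{Rr})$ and let $y$ be an extremal point for
$u^{\tau}(z)$ or $u_{\tau}(z)$, where $\tau\le t$. By \eqref{modulus}
$$
\frac{|y-z|^{2}}{2\tau}\le|u(y)-u(z)|
\le\bar M(2\tau)+\frac{|y-z|^{2}}{4\tau}.
$$
So $|y-z|^{2}\le4t\bar M(2t)$ and $|u(y)-u(z)|\le2\bar M(2t)$. Since
$(Rr)^{2s}\le Nt$, Lemma \ref{diff} gives
$P[w_{i}]\le N(\bar M(2t)+t)$ in $B_{Rr}$. Now Theorem \ref{pair}
yields
$$
2\bar M(t+t')-\bar M(2t)-\bar M(2t')\le N\sqrt r\,(\bar M(2t)+t),
$$
and \eqref{convex} follows.

Use \eqref{convex} with $(2t,2t')=(3\tau,\tau)$ and $(4\tau,2\tau)$,
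and add twice the first inequality to the second one. For
$\mu(\tau)=[M(2\tau)-M(\tau)]/\tau$ and small $\tau$ we obtain
$$
\mu(\tau)\le\mu(2\tau)+N\tau^{\gamma-1}(M(4\tau)+\tau).
$$
Suppose that $M(\tau)\le N\tau^{k\gamma}$ for an integer $k\ge0$ with
$k\gamma<1$. This is true for $k=0$. By summing over dyadic scales we
find that $\mu(\tau)\le N(1+\tau^{(k+1)\gamma-1})$. Since $M(0+)=0$,
$$
M(\tau)=\sum_{j\ge1}2^{-j}\tau\mu(2^{-j}\tau)
\le N(\tau+\tau^{(k+1)\gamma}).
$$
After finitely many steps we get $M(\tau)\le N\tau$. With $\tau=|y-x|$
this gives $u(y)-u(x)\le N|y-x|$ for $x,y$ near $x_{0}$. No constant
here depends on the modulus of continuity of $u$. \qed

\medskip
{\bf Proof of Theorem \ref{whole}}. As with the randomized stopping in
\cite{Kr12}, we add a killing intensity $\lambda$. Write
$x_{t}=x_{t}^{x}$ and $y_{t}=x_{t}^{x+\xi}$, and choose $\lambda_{0}$
so that
$$
E|y_{t}-x_{t}|^{2}\le e^{2\lambda_{0}t}|\xi|^{2}
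$$
for all controls. For $\lambda\in[0,\lambda_{0}]$ let $u$ be the
bounded solution of $H[u]-\lambda u=0$. Then $|u|\le F/\delta$. The
constants below are independent of $\lambda$ and $f$.

By the theorem on sums, as in Lemma \ref{diff}, the function
$W(x,y)=u(y)-u(x)$ satisfies
$$
\sup_{\alpha,\beta}[\cL^{\alpha\beta}W-(c^{\alpha\beta}(x)+\lambda)W]
+NF(|x-y|\wedge1)\ge0
$$
in the viscosity sense, where now $\cL^{\alpha\beta}$ is the generator
of $(x_{t},y_{t})$. This is a Bellman inequality. A bounded uniformly
continuous subsolution of a parabolic Bellman equation with bounded
Lipschitz coefficients does not exceed the value function of the
corresponding control problem (see \cite{Li83}). Hence, for any $T$,
\begin{multline}\label{coupling}
u(x+\xi)-u(x)\le\sup_{\alpha_{\cdot},\beta_{\cdot}}
E\Big[(u(y_{T})-u(x_{T}))e^{-\phi_{T}-\lambda T}\\
+NF\int_{0}^{T}|y_{t}-x_{t}|e^{-\phi_{t}-\lambda t}\,dt\Big].
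\end{multline}
By letting $T\to\infty$ we see that $u$ is Lipschitz if
$\lambda=\lambda_{0}$.

{\em Step 1. An a priori estimate}. Suppose that $u$ has a finite
Lipschitz constant $L$. Take $V\in\frX_{s}$ and set
$U(\tau)=u(e^{\tau V}x)$. For small $\tau>0$ we have
$e^{\tau V}x=\Pi_{x}(g)$ with $|g|\le N\tau^{1/s}$. Also
$e^{2\tau V}x=e^{\tau V}x+\xi+O(\tau^{2})$, where $\xi=e^{\tau V}x-x$.
Lemma \ref{c1}, applied to $u/(L+F/\delta)$, gives
\begin{equation}\label{along}
|U(2\tau)-2U(\tau)+U(0)|\le N(L+F)\tau^{1+\theta}.
\end{equation}
Compare the difference quotients of $U$ with steps
$\tau,2\tau,4\tau,...$ until the step exceeds a small $\tau_{0}$. We
get
$$
|U(\tau)-U(0)|/\tau\le2F/(\delta\tau_{0})+N(L+F)\tau_{0}^{\theta}.
$$
Choose $\tau_{0}$ with $N\tau_{0}^{\theta}\le1/s$. Then for all $x$,
$\tau$, and $V\in\frX_{s}$
\begin{equation}\label{small}
|u(e^{\tau V}x)-u(x)|\le s^{-1}(L+NF)|\tau|.
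\end{equation}

Given $\eta\in\bR^{d}$, take the $\lambda_{V}$ which realize
$|\eta|_{x,s}$, so that $\sum|\lambda_{V}|\le s|\eta|$. The composition
of the flows $e^{\lambda_{V}V}$ takes $x$ to
$x+\sum\lambda_{V}V(x)+O(|\eta|^{2})$. By \eqref{small},
$$
|u(x+\eta)-u(x)|\le(L+NF)|\eta|_{x,s}+NL|\eta|^{2}.
$$
Use this in \eqref{coupling} with $T$ and $s$ from Assumption \ref{A2}.
Divide by $|\xi|$, take the supremum over $x$, and let $\xi\to0$. The
result is $L\le q(L+NF)+NF$. Thus
\begin{equation}\label{apriori}
\|u\|_{0,1}\le N_{0}F\quad\text{whenever $u$ is Lipschitz}.
\end{equation}

{\em Step 2. Removing $\lambda$}. Call $\lambda$ good if $u$ is
Lipschitz for every $f$ satisfying Assumption \ref{A1}. Let $\lambda$
be good and $0<\varepsilon\le\min(\lambda,\delta/2,1/(2N_{0}))$.
Consider the map which takes $h$ to the solution of
$$
H[u]-\lambda u+\varepsilon h=0.
$$
By \eqref{apriori} it preserves the set $\{\|h\|_{0,1}\le2N_{0}F\}$. By
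the comparison principle it is a contraction in the uniform norm. Its
fixed point is a Lipschitz solution of
$H[u]-(\lambda-\varepsilon)u=0$, so $\lambda-\varepsilon$ is good.

Starting with $\lambda_{0}$, we reach $\lambda=0$ in finitely many
steps. This proves the first assertion. The second one follows from
\eqref{along}, in which $s$ can be arbitrary. \qed

\section{Proof of Theorem \ref{example}}\label{s8}

{\em Step 1. The operators}. Write $x=(y,w)$, where $y\in\bR$ and
$w=w(\eta)$ is an $\bR^{6}$-valued polynomial in one variable of degree
at most $47$. Thus $d=289$ and $D=\{|y|<1\}$. Let
$X_{1}=\partial/\partial y$. For $i=1,...,6$ let $X_{1+i}$ and $Z_{i}$
be the derivatives with respect to $w$ in the directions of the
polynomials $(y-\eta)^{47}e_{i}$ and $e_{i}$, respectively. Bracketing
with $X_{1}$ differentiates $(y-\eta)^{47}$ in $y$, so the fields
$X_{i}$ and their brackets span $\bR^{d}$.

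Set $\ell=r^{29}$. For integers $j$ with $|jr|\le2$ introduce the
phases and their differences
$$
\Theta_{j}=w(jr)/\ell,\qquad\Delta_{j}=\Theta_{j+1}-\Theta_{j}.
$$
For $\vartheta\in\bR^{6}$ let $\|\vartheta\|$ be the distance from
$\vartheta$ to $2\pi\mathbb Z^{6}$, and let
$$
h(\vartheta)=\sum_{i}(1-\cos\vartheta^{i})
=2\sum_{i}\sin^{2}(\vartheta^{i}/2).
$$
The function $\sqrt h$ is periodic, Lipschitz, and comparable with
$\|\cdot\|$.

Fix smooth functions $\beta,\chi,\zeta,\psi:\bR\to[0,1]$ as follows.
\begin{itemize}
\item $\beta$ is the convolution of $(1-|t|)_{+}$ with a smooth even
probability density supported in $(-1,1)$. Thus $\beta=0$ outside
$(-2,2)$, $\sum_{j}\beta(t-j)=1$, and $\sum_{j}j\beta(t-j)=t$.
\item $\chi=1$ on $[-2,2]$ and $\chi=0$ outside $(-3,3)$.
\item $\zeta=1$ on $[-4,4]$ and $\zeta=0$ outside $(-5,5)$.
\item $\psi=1$ for $4\le|t|\le5$, and $\psi=0$ unless $3<|t|<6$.
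\end{itemize}
For these four functions a subscript $j$ means evaluation at $y/r-j$.
Call $j$ {\em active\/} if $|y/r-j|<2$. Define
$$
R=\sum_{j}\beta_{j}h(\Theta_{j}),\qquad
R_{i}=\ell Z_{i}R=\sum_{j}\beta_{j}\sin\Theta_{j}^{i},\qquad
g=\frac{r^{6}}{R+r^{6}},
$$
$$
k^{2}=\sum_{j}\chi_{j}^{2}
\big[r^{-2}h(\Delta_{j})+r^{-4}h(\Delta_{j}-\Delta_{j-1})\big],\qquad
\kappa=K\ell k.
$$

Let $V_{j}^{+}$ be the polynomial of degree at most $24$ with
$V_{j}^{+}(ir)=\ell I_{i>j}$ for $|i-j|\le12$. Its coefficients are
$O(\ell r^{-24})$. Put $V_{j}=V_{j}^{+}$ if $y<jr$ and
$V_{j}=V_{j}^{+}-\ell$ otherwise. A control is a collection
$\alpha=(\alpha_{j})$ with $\alpha_{j}\in[-\pi,\pi]^{6}$. The drift has
no $y$-component, and its $w$-component is
$$
b^{\alpha}=r^{-3}\sum_{j}\psi_{j}V_{j}\alpha_{j}
+\mu\ell\sum_{i}R_{i}e_{i}.
$$
The constants $K$ and $\mu$ will be chosen independently of $r$.

The first sum in $b^{\alpha}$ does not move the active phases, and
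hence does not change $R$. It moves each $\Delta_{j}$ with
$\zeta_{j}\ne0$ with velocity $r^{-3}\psi_{j}\alpha_{j}$. In other
words, the controller can only adjust a phase while it is not active.
The fields $Z_{i}$ do not change any $\Delta_{j}$.

The linear maps $w\to\ell\Delta_{j}/r$ and
$w\to\ell(\Delta_{j}-\Delta_{j-1})/r^{2}$ are divided differences and
have bounded norms. Hence $\|\kappa\|_{0,1}\le N$. The first sum in
$b^{\alpha}$ is $O(r^{2})$ with Lipschitz constant $O(r)$. The second
one is $O(\ell)$ with Lipschitz constant $O(1)$. So the bounds stated
in the theorem hold. Also
\begin{equation}\label{gnorm}
k\le Nr^{-2},\qquad\|g\|_{0,1}\le N\ell^{-1}r^{-3},
\end{equation}
the latter because $|DR|\le N\ell^{-1}\sqrt R$.

{\em Step 2. Derivatives of $R$}. Write $h_{j}=h(\Theta_{j})$. There
are at most four active indices, and one of them, $j_{0}$, has
$\beta_{j_{0}}\ge1/4$. Then $h_{j_{0}}\le4R$, and
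$\|\Theta_{j}-\Theta_{j_{0}}\|\le Nrk$ for active $j$. We claim that
\begin{equation}\label{Ry}
|X_{1}R|\le Nk\sqrt R,\qquad|X_{1}^{2}R|\le N(R+k^{2}).
\end{equation}
The first estimate follows from
$X_{1}R=\sum(X_{1}\beta_{j})(h_{j}-h_{j_{0}})$, since
$$
|X_{1}\beta_{j}|\le Nr^{-1}\sqrt{\beta_{j}},\qquad
|h_{j}-h_{j_{0}}|\le Nrk\big(\sqrt{h_{j}}+\sqrt{h_{j_{0}}}\big).
$$
Next, the sequence $X_{1}^{2}\beta_{j}$ annihilates affine functions of
$j$. So $|X_{1}^{2}R|$ is at most $Nr^{-2}$ times the largest second
difference of $h_{j}$ over the active indices. By Taylor's formula and
periodicity, such a difference satisfies
$$
|h_{j+1}-2h_{j}+h_{j-1}|\le N\sqrt{h_{j}}\,r^{2}k+Nr^{2}k^{2}.
$$
As $\sqrt{h_{j}}\le2\sqrt R+Nrk$, we get \eqref{Ry}.

For $|y/r-j|\le6$ we have $|X_{1+i}\Theta_{j}|\le Nr^{18}$. Hence
\begin{equation}\label{Rw}
|X_{1+i}R|^{2}\le Nr^{36}R,\qquad|X_{1+i}^{2}R|\le Nr^{36}.
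\end{equation}
Furthermore,
\begin{equation}\label{Rz}
\ell^{2}\sum_{i}Z_{i}^{2}R=6-R,\qquad\sum_{i}R_{i}^{2}\le2R.
\end{equation}
If $R\le1/8$, then $h_{j_{0}}\le1/2$, and so
$\sum_{i}\sin^{2}\Theta^{i}_{j_{0}}\ge(3/2)h_{j_{0}}$. Since $R_{i}$
and $\sqrt R$ differ from $\sin\Theta^{i}_{j_{0}}$ and
$\sqrt{h_{j_{0}}}$ by at most $Nrk$, we obtain
\begin{equation}\label{Rlow}
\sum_{i}R_{i}^{2}\ge R-Nr^{2}k^{2}\qquad\text{if}\quad R\le1/8.
\end{equation}

{\em Step 3. Two Lyapunov functions}. Set $U=(R+r^{8})^{-1}$. By
\eqref{Ry} and \eqref{Rw},
$\sum X_{i}^{2}U\le N_{1}(U+k^{2}U^{2})$. By \eqref{Rz},
$\ell^{2}\sum Z_{i}^{2}U\le(R-2)U^{2}$. Take $K^{2}=N_{1}+1$ and
$\mu\ge4N_{1}$. If $r^{8}\le R\le1/8$, then $RU\ge1/2$, and
\eqref{Rlow} gives, for small $r$,
$$
L^{\alpha}U\le(N_{1}-\mu/2)U+(N_{1}-K^{2}+N\mu r^{2})k^{2}U^{2}
\le-\mu U/4.
$$
For $R\ge1/8$ we use \eqref{gnorm}. Altogether,
\begin{equation}\label{super}
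L^{\alpha}U\le-\mu U/4+N(\mu)r^{-4}\qquad
\text{for all $\alpha$, if}\quad R\ge r^{8}.
\end{equation}

The second function is
$$
\Phi=R+r^{-4}S,\qquad S=\sum_{j}\zeta_{j}^{78}\|\Delta_{j}\|^{2}.
$$
Note that $k^{2}\le Nr^{-4}S$. By \eqref{Ry}--\eqref{Rz},
$$
L^{\alpha}R\le(N_{2}+2\mu)\Phi+Nr^{36}
$$
with $N_{2}$ independent of $\mu$. We fix
$\mu=\max(4N_{1},N_{2},80)$.

At a given point $\bar x$ choose $m_{j}\in\mathbb Z^{6}$ with
$\bar\alpha_{j}:=2\pi m_{j}-\Delta_{j}(\bar x)\in[-\pi,\pi]^{6}$.
Replacing $\|\Delta_{j}\|$ with $|\Delta_{j}-2\pi m_{j}|$ gives smooth
functions $\bar S\ge S$ and $\bar\Phi\ge\Phi$, with equality at
$\bar x$. At $\bar x$
$$
L^{\bar\alpha}\bar S\le\sum_{4\le|y/r-j|\le5}|\bar\alpha_{j}|^{2}
\big(Nr^{-2}\zeta_{j}^{76}-2r^{-3}\zeta_{j}^{78}\big)+Nr^{36}
\le Nr^{36},
$$
because a term of the sum is positive only if $\zeta_{j}^{2}\le Nr$.
Thus
\begin{equation}\label{sub}
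L^{\bar\alpha}\bar\Phi(\bar x)\le3\mu\Phi(\bar x)+Nr^{32}.
\end{equation}

{\em Step 4. Estimating $v_{r}$}. All our starting points have $y=0$.
Then $y_{t}/\sqrt2$ is a Wiener process, so $\tau$ does not depend on
the control and $P(\tau>t)\sim(4/\pi)e^{-\pi^{2}t/4}$ as $t\to\infty$.
Define $T$ by $e^{\mu T}=r^{-4}$.

First start at $0$. Divide $[0,2T]$ into intervals of length
$\varepsilon$, and on each of them use the control $\bar\alpha$
computed at the beginning of the interval. By It\^o's formula for
$\bar\Phi$ and \eqref{sub}, the numbers
$\Phi_{i}=E\Phi(x_{(i\varepsilon)\wedge\tau})$ satisfy
$$
\Phi_{i+1}\le(1+3\mu\varepsilon)\Phi_{i}+Nr^{32}\varepsilon
+N(r)\varepsilon^{3/2},\qquad\Phi_{0}=0.
$$
For small $\varepsilon$ we get
$E\Phi(x_{(2T)\wedge\tau})\le Nr^{32}e^{6\mu T}=Nr^{8}$. Since
$1-g\le r^{-6}\Phi$,
\begin{equation}\label{good}
v_{r}(0)\ge1-P(\tau>2T)-Nr^{2}.
\end{equation}

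Now start at a point $x$ with $R(x)>r^{8}$ and use any control. Let
$\gamma$ be the first time when $R(x_{t})\le r^{8}$, and let
$\sigma=\tau\wedge\gamma\wedge(2T)$. By \eqref{super} and It\^o's
formula
\begin{equation}\label{bad}
EU(x_{\sigma})\le U(x)+Nr^{-4}T,\qquad
Ee^{\mu\sigma/4}U(x_{\sigma})\le U(x)+Nr^{-6}.
\end{equation}
Observe that $g\le r^{6}U$, and that $2r^{8}U(x_{\sigma})=1$ if
$\sigma=\gamma$.

At $x'_{r}=(0,\pi\ell e_{1})$ we have $R=2$. The first estimate in
\eqref{bad} gives
$$
v_{r}(x'_{r})\le P(\tau>2T)+Nr^{2}T\to0.
$$
Along with \eqref{good} this proves the first relation in \eqref{fail}.

At $x''_{r}=(0,\ell r^{13/4}e_{1})$ we have $R\ge r^{13/2}/3$. The
second estimate in \eqref{bad} gives
$$
P(\sigma=\gamma)\le Nr^{3/2},\qquad
Eg(x_{\tau})I_{T<\tau=\sigma}\le Nr^{6}e^{-\mu T/4}r^{-13/2}=Nr^{1/2}.
$$
Hence $v_{r}(x''_{r})\le1-P(T<\tau\le2T)+Nr^{1/2}$. Since
$e^{-\pi^{2}T/4}=r^{\pi^{2}/\mu}$ and $\pi^{2}/\mu<1/8$, we conclude
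from \eqref{good} that $v_{r}(0)-v_{r}(x''_{r})\ge r^{1/8}$ for small
$r$. By \eqref{gnorm}, $|x''_{r}|\,\|g\|_{0,1}\le Nr^{1/4}$, and the
second relation in \eqref{fail} follows. \qed

\end{document}
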